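# Model averaging, convexity, and regressor groups: A short proof of risk dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen (2014) proved that penalized least-squares averaging over a fixed number of nested regressions has strictly smaller asymptotic risk than unrestricted least squares, provided the omitted coefficients are local to zero and the penalties satisfy a James–Stein type bound. This paper gives a short proof of that theorem under the same assumptions, including heteroskedasticity, estimated penalties, and equality in the bound. The proof never solves for the weights. Adding two first-order conditions shows that the shrinkage term is a nonexpansive function of the data. The same inequality yields the limit distribution, justifies Stein's lemma, and bounds the risk. As a by-product, under homoskedasticity and with three or more models, dominance of the Mallows estimator does not require four regressors in every group.

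**Keywords.** Averaging, shrinkage, Stein's lemma, convexity.

**JEL classification.** C13.

## 1. Introduction

Averaging nested regressions shrinks the least-squares estimate, so it is natural to expect a risk improvement of the kind found by James and Stein (1961). Hansen (2014, Theorem 3) established this improvement in a local asymptotic framework, under a bound on the penalties used to select the weights. For the Mallows estimator of Hansen (2007) with homoskedastic errors, the bound holds when regressors enter at least four at a time.

The obstacle to a proof is that the weights solve a constrained quadratic program. Hansen deals with it by solving the program. He obtains the limit of the weights from an argmin theorem, describes them through the random set of models with positive weight, and treats the last of these models with Kuhn–Tucker multipliers. He then differentiates the piecewise formula, derives an exact expression for the risk, and bounds it.

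This paper shows that none of these steps is needed. We compare the first-order conditions at two data points and obtain one inequality, Lemma 1. It shows that the estimator is continuous in the data and the penalties, so the limit distribution follows from the continuous mapping theorem. It shows that the estimator is Lipschitz in the data, so Stein's lemma applies. Its infinitesimal form bounds the derivative in Stein's lemma. The Lipschitz property also supplies the absolute continuity that Hansen (2014) states without a separate argument, and the proof allows a singular covariance matrix.

Our argument gives a bound on the risk and not Hansen's exact formula for it. The bound is enough for the full dominance theorem.

Several ingredients come from earlier work. The cumulative weights, and the plan of applying the lemma of Stein (1981) to a Gaussian limit, are from Hansen (2014). The view of nested averaging as monotone shrinkage of orthogonal blocks is developed by Peng (2023), and monotone shrinkage chosen by estimated risk was studied by Beran and Dümbgen (1998). Ma, Foster, and Stine (2014) and Chen, Klusowski, and Tan (2023) solve closely related weight problems as isotonic regressions, by pooling adjacent violators and by the min–max formula, respectively. We use neither solution. Zhang, Ullah, and Zhao (2016) give finite-sample dominance conditions for the Mallows estimator. Tibshirani and Rosset (2019) calculate the cost of estimating a single shrinkage factor under homoskedasticity, which is the one-block case of the quantity bounded in our Lemma 2.

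Adding two first-order conditions is the classical way to prove that projections and proximal maps are nonexpansive (Moreau (1965)). Stein's lemma was applied to such projections by Meyer and Woodroofe (2000). Our problem differs in that the data enter the quadratic part of the criterion. The point of this paper is that the device still works, and that it gives each block a Lipschitz factor small enough to prove the theorem.

Sections 2 and 3 set out the model and the estimator. Section 4 states the basic inequality. Section 5 gives the asymptotic distribution, and Section 6 the dominance theorem. Section 7 specializes to Mallows averaging, and Section 8 concludes. All proofs are in the Appendix.

## 2. Regression model

The data satisfy
$$y_i=\mathbf x_i'\beta+e_i,\qquad E(\mathbf x_ie_i)=0,\qquad i=1,\dots,n,$$
or $\mathbf y=\mathbf X\beta+\mathbf e$. The $K$ regressors form $M\ge2$ consecutive groups of sizes $k_1\ge0$ and $k_2,\dots,k_M\ge1$. Model $m$ uses the first $K_m=k_1+\dots+k_m$ regressors. Put $Q=E(\mathbf x_i\mathbf x_i')$ and $\Omega=E(\mathbf x_i\mathbf x_i'e_i^2)$.

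For $z\in\mathbb R^K$, the *block* $z_m\in\mathbb R^K$ agrees with $z$ on group $m$ and is zero elsewhere. The Euclidean norm is $|z|$. **Sums written without limits run over $m=2,\dots,M$.**

Assumptions 1–3 are those of Hansen (2014). The coefficient $\beta$ may vary with $n$, while the law of $\{\mathbf x_i,e_i\}$ is fixed.

**Assumption 1.** *$Q>0$, and one of the following holds.*

(a) *The observations are i.i.d. and have finite fourth moments.*

(b) *The observations are strictly stationary and ergodic, have finite moments of some order $q>4$, and satisfy $E(e_i\mid\mathbf x_i,\mathbf x_{i-1},\dots;e_{i-1},e_{i-2},\dots)=0$.*

For the main theorem we need only the standard consequences
$$n^{-1}\mathbf X'\mathbf X\xrightarrow{p}Q,\qquad n^{-1/2}\mathbf X'\mathbf e\xrightarrow{d}\mathrm N(0,\Omega).\tag{1}$$
They follow from the ergodic theorem and the central limit theorem for square-integrable stationary ergodic martingale differences (Billingsley (1961)).

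## 3. Estimation

Let $\widehat\beta^{(m)}\in\mathbb R^K$ be the least-squares estimate in model $m$, with zeros for the excluded coefficients, and let $\widehat\beta_{\rm LS}=\widehat\beta^{(M)}$. The estimates may be defined arbitrarily when $\mathbf X$ lacks full rank, an event whose probability tends to zero.

For weights $w_m\ge0$ that sum to one, define
$$\widehat\beta(w)=\sum_{m=1}^Mw_m\widehat\beta^{(m)},\qquad C_n(w)=|\mathbf y-\mathbf X\widehat\beta(w)|^2+2\sum_{m=1}^Mw_m\widetilde T_m.$$
The penalties $\widetilde T_m$ may depend on the data. The averaging estimator is $\widehat\beta_A=\widehat\beta(\widehat w)$, where $\widehat w$ minimizes $C_n$.

**Assumption 2.** *$\widetilde T_m\xrightarrow{p}T_m$ for $m\ge1$, and $\sqrt n\,\beta_m\to\delta_m$ for $m\ge2$, where the limits are constants.*

Write $\delta=\sum\delta_m$, and let $\widetilde t_m=\widetilde T_m-\widetilde T_{m-1}$ and $t_m=T_m-T_{m-1}$ be the marginal penalties.

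## 4. Cumulative weight criteria

The total weight on models that omit group $m$ is $a_m=w_1+\dots+w_{m-1}$. The map $w\mapsto a$ is a bijection from the unit simplex to
$$\mathcal A=\{(a_2,\dots,a_M):0\le a_2\le\dots\le a_M\le1\}.$$
Once the regressors are orthonormalized, $C_n$ is a constant plus a criterion of the form
$$C(a;z,t)=\sum\big(a_m^2|z_m|^2-2a_mt_m\big).\tag{2}$$
If $a$ minimizes (2) over $\mathcal A$, the derivative of (2) from $a$ toward any point of $\mathcal A$ is nonnegative. That is,
$$\sum(a_m-b_m)\big(a_m|z_m|^2-t_m\big)\le0\qquad\text{for all }b\in\mathcal A.\tag{3}$$

**Lemma 1.** *If $a$ minimizes $C(\cdot\,;z,t)$ and $b$ minimizes $C(\cdot\,;z^*,t^*)$ over $\mathcal A$, then*
$$\Big|\sum a_mz_m-\sum b_mz_m^*\Big|^2\le\sum a_mb_m|z_m-z_m^*|^2+\sum(a_m-b_m)(t_m-t_m^*).\tag{4}$$

Define the shrinkage term
$$g(z,t)=\sum a_mz_m,\qquad a\in\operatorname*{argmin}_{\mathcal A}C(\cdot\,;z,t).$$
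Since $a_m,b_m\in[0,1]$, inequality (4) shows that $g$ does not depend on the choice of minimizer, is continuous in $(z,t)$, and is 1-Lipschitz in $z$. Where $z_m\ne0$, the factor $a_m$ is recovered from $g$ by
$$a_m=z_m'g(z,t)/|z_m|^2.\tag{5}$$

## 5. Asymptotic distribution

Let $Q=U'U$ be the Cholesky factorization, with $U$ upper triangular and positive on the diagonal. Set
$$\theta=U\delta,\qquad\Sigma=(U')^{-1}\Omega U^{-1},\qquad\xi\sim\mathrm N(0,\Sigma),\qquad Z=\theta+\xi.$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\sqrt n\,U(\widehat\beta_{\rm LS}-\beta)\xrightarrow{d}\xi,\qquad\sqrt n\,U(\widehat\beta_A-\beta)\xrightarrow{d}\xi-g(Z,t).$$

This is the limit found by Hansen (2014), in orthonormal coordinates. The same continuous function $g$ describes the estimator at every sample size, so there is no need to study convergence of the weights.

## 6. Asymptotic risk

Estimators are compared by the asymptotic trimmed risk
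$$R(\widetilde\beta,\beta)=\lim_{\zeta\to\infty}\liminf_{n\to\infty}E\min\big\{n(\widetilde\beta-\beta)'Q(\widetilde\beta-\beta),\zeta\big\}.$$
If $\sqrt n\,U(\widetilde\beta-\beta)\xrightarrow{d}\psi$, then $R(\widetilde\beta,\beta)=E|\psi|^2$, by weak convergence for each $\zeta$ and then monotone convergence. Theorem 1 therefore gives
$$R(\widehat\beta_{\rm LS},\beta)-R(\widehat\beta_A,\beta)=2E\,\xi'g(Z,t)-E|g(Z,t)|^2.\tag{6}$$

Let the subscript $[m]$ denote the leading $K_m\times K_m$ submatrix. Hansen's constants are
$$D_m=\operatorname{tr}\big(Q_{[m]}^{-1}\Omega_{[m]}\big),\qquad d_m=D_m-D_{m-1},\qquad\overline\lambda=\lambda_{\max}\big(Q^{-1/2}\Omega Q^{-1/2}\big),$$
with $D_1=0$ if $k_1=0$. Because $U$ is triangular, $Q_{[m]}=U_{[m]}'U_{[m]}$ and $\Omega_{[m]}=U_{[m]}'\Sigma_{[m]}U_{[m]}$, so $D_m=\operatorname{tr}\Sigma_{[m]}$. Also, $\Sigma$ is similar to $Q^{-1}\Omega$. Hence
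$$d_m=E|\xi_m|^2,\qquad\overline\lambda=\lambda_{\max}(\Sigma).$$

If $d_m>0$, then $Z_m\ne0$ almost surely, and we put $u_m=Z_m/|Z_m|$. From here on, $a$ denotes the minimizer of $C(\cdot\,;Z,t)$.

**Lemma 2.** *If $d_m>0$ for all $m\ge2$, then*
$$E\,\xi'g(Z,t)\ge E\sum a_m\big(d_m-2|\Sigma u_m|\big).$$

With nonrandom factors $a_m$, the left side would equal $\sum a_md_m$. The lemma says that choosing the factors from the data costs at most $2\overline\lambda\,Ea_m$ for each group. Informally, changing $a_m$ moves $g$ only along $u_m$, and by (4) the worst it can do there is turn the slope $a_m$ into $-a_m$.

**Assumption 3.** *For every $m\ge2$, $d_m>2\overline\lambda$ and $0<t_m\le2(d_m-2\overline\lambda)$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and $d_m>0$ and $t_m>0$ for all $m\ge2$. Then*
$$R(\widehat\beta_{\rm LS},\beta)-R(\widehat\beta_A,\beta)>\sum\big(2d_m-4\overline\lambda-t_m\big)\,Ea_m.\tag{7}$$
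*In particular, under Assumptions 1, 2, and 3,*
$$R(\widehat\beta_A,\beta)<R(\widehat\beta_{\rm LS},\beta).\tag{8}$$

Statement (8) is Theorem 3 of Hansen (2014). It holds for every $\delta$, and it remains strict when the penalties attain their upper bounds or $\Omega$ is singular.

## 7. Homoskedasticity

The Mallows estimator $\widehat\beta_{\rm MMA}$ uses $\widetilde T_m=s^2K_m$, where $s^2=|\mathbf y-\mathbf X\widehat\beta_{\rm LS}|^2/(n-K)$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $E(e_i^2\mid\mathbf x_i)=\sigma^2>0$, and*
$$k_{j+1}+\dots+k_M\ge4(M-j),\qquad j=1,\dots,M-1.\tag{9}$$
*Then $R(\widehat\beta_{\rm MMA},\beta)<R(\widehat\beta_{\rm LS},\beta)$.*

Condition (9) holds under Hansen's rule that $k_m\ge4$ for all $m\ge2$. At the end of his Section 9, Hansen leaves open whether that rule is necessary when $M>2$. It is not, since (9) allows $k_2=1$ and $k_M=7$, with any intermediate groups of size four. This observation can also be obtained from his exact risk formula.

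## 8. Conclusion

Hansen's dominance theorem can be proved without knowing which models receive positive weight. Nesting reduces the criterion to the form (2). After that, Lemmas 1 and 2 use only that $\mathcal A$ is a compact convex subset of the unit cube. General nonnested models do not reduce to (2), and our results do not cover them.

## Appendix

**Proof of Lemma 1.** Add (3) to the corresponding condition for $b$, tested at $a$:
$$\sum(a_m-b_m)\big(a_m|z_m|^2-b_m|z_m^*|^2\big)\le\sum(a_m-b_m)(t_m-t_m^*).$$
Expanding the squares shows that the $m$th term on the left equals
$$|a_mz_m-b_mz_m^*|^2-a_mb_m|z_m-z_m^*|^2.$$
Different blocks are orthogonal, so (4) follows. □

**Proof of Theorem 1.** When $\mathbf X$ has full rank, write $\mathbf X=V_nU_n$, where $V_n'V_n=I$ and $U_n$ is upper triangular with positive diagonal. By (1) and continuity of the Cholesky factor,
$$n^{-1/2}U_n\xrightarrow{p}U,\qquad\widehat\xi:=U_n(\widehat\beta_{\rm LS}-\beta)=(U_n')^{-1}\mathbf X'\mathbf e\xrightarrow{d}\xi.$$

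Let $\widehat Z=V_n'\mathbf y=U_n\beta+\widehat\xi$. The first $K_m$ columns of $V_n$ and of $\mathbf X$ have the same span, so $U_n\widehat\beta^{(m)}=\widehat Z_1+\dots+\widehat Z_m$. For any $w$, with cumulative weights $a$, it follows that
$$U_n\widehat\beta(w)=\widehat Z-\sum a_m\widehat Z_m.$$
In the same way, $\sum_{m=1}^Mw_m\widetilde T_m=\widetilde T_M-\sum a_m\widetilde t_m$. By Pythagoras,
$$C_n(w)=|\mathbf y-\mathbf X\widehat\beta_{\rm LS}|^2+2\widetilde T_M+C(a;\widehat Z,\widetilde t\,).$$
Therefore
$$U_n(\widehat\beta_A-\beta)=\widehat\xi-g\big(U_n\beta+\widehat\xi,\ \widetilde t\,\big).$$
The vector $U_n\beta_1$ lies in the first block, which $g$ ignores. Inside $g$ we may thus replace $U_n\beta$ by $U_n(\beta-\beta_1)$, which converges in probability to $\theta$. Since $\widetilde t\xrightarrow{p}t$ and $g$ is continuous, the continuous mapping theorem completes the proof. □

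The next proof uses two standard facts about a Lipschitz map $\phi:\mathbb R^K\to\mathbb R^K$. First, it is differentiable almost everywhere (Rademacher's theorem; see Evans and Gariepy (1992)). Second, if $G\sim\mathrm N(0,I)$ and $\partial\phi$ is the Jacobian, then $E\,G'\phi(G)=E\operatorname{tr}\partial\phi(G)$ (Stein (1981)).

**Proof of Lemma 2.** Write $\xi=LG$ with $L=\Sigma^{1/2}$. The map $v\mapsto g(\theta+Lv,t)$ is Lipschitz. If $J$ is its Jacobian, Stein's lemma gives
$$E\,\xi'g(Z,t)=E\operatorname{tr}\big(LJ(G)\big).$$

Fix a value of $G$ at which this map is differentiable and $Z_2,\dots,Z_M$ are nonzero. Almost every value qualifies. By (5), each $a_m$ is differentiable there as a function of $G$. Let $A$ be the diagonal matrix with $Az=\sum a_mz_m$. The product rule gives
$$J=AL+H,\qquad H=\sum Z_m(\nabla a_m)'.$$
For $h\in\mathbb R^K$, apply (4) at $Z$ and $Z+\varepsilon Lh$ with $t^*=t$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives
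$$|ALh+Hh|^2\le|ALh|^2.$$

Set $B=\sum a_mu_mu_m'$. The symmetric matrices $A$ and $B$ agree on the span of the $u_m$, which contains $Hh$. Expanding the last display therefore gives
$$|Hh|^2\le-2(Hh)'ALh=-2(Hh)'BLh,$$
so $|Hh|\le2|BLh|$ for every $h$. Thus $BLh\mapsto Hh$ is a well-defined linear map of operator norm at most 2. Extend it by zero on the orthogonal complement of its domain, to obtain $H=WBL$ with $\|W\|\le2$. (This is the factorization argument of Douglas (1966).) Then
$$\operatorname{tr}(LJ)=\operatorname{tr}(A\Sigma)+\operatorname{tr}(B\Sigma W)=\sum a_m\big(d_m+u_m'\Sigma Wu_m\big)\ge\sum a_m\big(d_m-2|\Sigma u_m|\big).$$
Taking expectations of the two ends proves the lemma. □

**Proof of Theorem 2.** We have $|g(Z,t)|^2=\sum a_m^2|Z_m|^2$. By (6) and Lemma 2, the left side of (7) minus the right side is at least
$$E\sum a_m\big(t_m-a_m|Z_m|^2\big)+4E\sum a_m\big(\overline\lambda-|\Sigma u_m|\big).\tag{10}$$
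The first sum is nonnegative by (3) with $b=0$. Each term of the second is nonnegative because $|u_m|=1$. It remains to show that (10) is positive.

Let $\mathcal E$ be the event that $|Z_m|^2<t_m$ for all $m\ge2$. On $\mathcal E$, each term of (2) is strictly decreasing on $[0,1]$. Hence every $a_m$ equals 1 and the first sum is positive. This proves (7) when $P(\mathcal E)>0$, which is always so if $\Omega$ is nonsingular.

Now suppose $P(\mathcal E)=0$. Then the support $\theta+\operatorname{range}\Sigma$ of $Z$ contains no point whose blocks $2,\dots,M$ all vanish. In particular, it does not contain $Z-\sum Z_m$. So, almost surely, some $u_m$ lies outside $\operatorname{range}\Sigma$. Since $\Sigma\ne0$, this $u_m$ satisfies $|\Sigma u_m|<\overline\lambda$. Moreover, no $a_m$ is zero: otherwise (3) with $b_j=\max(a_j,\varepsilon)$ and small $\varepsilon>0$ would give $\varepsilon\sum_{j:a_j=0}t_j\le0$. The second sum in (10) is thus positive almost surely, and (7) holds again.

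Assumption 3 makes $d_m$ and $t_m$ positive and every term on the right of (7) nonnegative. This gives (8). □

**Proof of Corollary 1.** Here $\Sigma=\sigma^2I$ and $s^2\xrightarrow{p}\sigma^2$, so $\overline\lambda=\sigma^2$ and $t_m=d_m=\sigma^2k_m$. Substituting $a_m=w_1+\dots+w_{m-1}$, the right side of (7) becomes
$$\sigma^2\sum(k_m-4)\,Ea_m=\sigma^2\sum_{j=1}^{M-1}(Ew_j)\sum_{m=j+1}^M(k_m-4).$$
This is nonnegative by (9). □

## References

Beran, R. and L. Dümbgen (1998), "Modulation of estimators and confidence sets." *The Annals of Statistics*, 26, 1826–1856.

Billingsley, P. (1961), "The Lindeberg–Lévy theorem for martingales." *Proceedings of the American Mathematical Society*, 12, 788–792.

Chen, X., J. M. Klusowski, and Y. S. Tan (2023), "Error reduction from stacked regressions." arXiv:2309.09880.

Douglas, R. G. (1966), "On majorization, factorization, and range inclusion of operators on Hilbert space." *Proceedings of the American Mathematical Society*, 17, 413–415.

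Evans, L. C. and R. F. Gariepy (1992), *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.

Hansen, B. E. (2007), "Least squares model averaging." *Econometrica*, 75, 1175–1189.

Hansen, B. E. (2014), "Model averaging, asymptotic risk, and regressor groups." *Quantitative Economics*, 5, 495–530.

James, W. and C. M. Stein (1961), "Estimation with quadratic loss." In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 361–380, University of California Press, Berkeley.

Ma, Z., D. Foster, and R. Stine (2014), "Adaptive monotone shrinkage for regression." In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*. arXiv:1505.01743.

Meyer, M. and M. Woodroofe (2000), "On the degrees of freedom in shape-restricted regression." *The Annals of Statistics*, 28, 1083–1104.

Moreau, J.-J. (1965), "Proximité et dualité dans un espace hilbertien." *Bulletin de la Société Mathématique de France*, 93, 273–299.

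Peng, J. (2023), "Model averaging: A shrinkage perspective." arXiv:2309.14596.

Stein, C. M. (1981), "Estimation of the mean of a multivariate normal distribution." *The Annals of Statistics*, 9, 1135–1151.

Tibshirani, R. J. and S. Rosset (2019), "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" *Journal of the American Statistical Association*, 114, 697–712.

Zhang, X., A. Ullah, and S. Zhao (2016), "On the dominance of Mallows model averaging estimator over ordinary least squares estimator." *Economics Letters*, 142, 69–73.
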